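# A Short Proof of the Parameterized Classification of Assignment Under Multiple Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In α-Globally Optimal Assignment, $n$ agents rank subsets of $m$ items in each of $\ell$ layers, and one asks for an assignment that is Pareto optimal in at least $\alpha$ layers. Steindl and Zehavi classified the parameterized complexity of this problem. We give a short proof of their entire classification. All but one of the lower bounds come from a single elementary lemma, which makes a layer test whether an induced subgraph of a given digraph is acyclic. The proof also gives stronger statements. Under the Exponential-Time Hypothesis there is no $O^*(2^{o(k\log k)})$-time algorithm even for $k=n+m+\ell$, which answers a question of Steindl and Zehavi. Moreover, the problem is W[2]-hard for $m+(\ell-\alpha)$ and has a kernel of size $2^{O(m\ell)}$.

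## 1 Introduction

The Assignment problem asks how to distribute indivisible items among agents who rank them, with at most one item per agent. The usual requirement is Pareto optimality: no agent can be helped without hurting another. With one ranking per agent this is easy to achieve, by letting the agents pick in turn [1].

Agents who judge items by several criteria have several rankings, or *layers*. Following work of Chen, Niedermeier and Skowron [5] on stable marriage, Steindl and Zehavi [12] asked whether some assignment is Pareto optimal in at least $\alpha$ of $\ell$ layers. Aziz, de Haan and Rastegari [3] had proved the case $\alpha=\ell=2$ NP-hard, using a theorem of Saban and Sethuraman [11]. Verification problems for weaker notions of optimality were studied later in [13].

The main result of [12] is the classification summarized in its Table 1, which we collect into one statement. Here $n$ is the number of agents, $m$ the number of items, and $d$ the maximum length of a list.

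**Main Theorem** ([12, Theorems 1–12])**.** *The following hold for α-Globally Optimal Assignment.*

1. *It is solvable in time $O^*(n!)$ and in time $O^*((nm)^{O(m)})$. It has kernels of size $O(\ell n^2)$ and $O((m!)^{\ell+1})$.*
2. *Unless the Exponential-Time Hypothesis (ETH) fails, it has no $O^*(2^{o(k\log k)})$-time algorithm for $k=n+m+\alpha$ or for $k=n+m+(\ell-\alpha)$.*
3. *It is W[1]-hard for $m+\alpha$ and for $m+(\ell-\alpha)$.*
4. *It is NP-hard for all fixed $2\le\alpha\le\ell$, and para-NP-hard for $\ell+d$ and for $\ell+(m-d)$.*
5. *Unless NP ⊆ coNP/poly, it has no polynomial kernel for $n+m+\alpha$, for $n+m+(\ell-\alpha)$, or for $m+\ell$.*

**Contributions and Methods.** We prove the whole theorem without using any result of [3, 11, 12]. The only earlier proof we know is that of [12]. Most of its work lies in designing preference profiles for the individual lower bounds and determining their trading cycles. We do this once, for one form of profile (Lemma 1). A reduction then only has to specify some digraphs and sets of agents. Table 1 compares the two proofs.

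| Part | Proof in [12] | Proof here | Strengthening |
|---|---|---|---|
| 1 | Enumeration and pruning | The same, with coarser agent types (Theorems 1, 2) | Kernel of size $2^{O(m\ell)}$ |
| 2 | Two reductions, and the lower bound for $k\times k$ Permutation Clique [10] | One reduction from 3-Coloring (Theorem 3) | Holds for $n+m+\ell$, under ETH |
| 3 | Two reductions | Their first reduction, and one cycle for the second (Theorem 4) | W[2]-hard for $m+(\ell-\alpha)$ |
| 4 | The results of [3, 11], and a separate three-profile encoding of 3-SAT | One two-layer encoding of SAT (Theorem 5) | $d\le3$, or $d=m$, for all fixed $2\le\alpha\le\ell$ |
| 5 | Three compositions of that encoding | Three compositions with no further cycle analysis (Theorem 6) | – |

*Table 1. The two proofs of the Main Theorem.*

**Fixed-Parameter Tractability and ETH Based Lower Bounds.** Lemma 1 generalizes gadgets from [12], where a common ranking excludes unwanted trades and an item inserted just above the end of a list creates a wanted one. Graphs are also encoded by trading cycles in [3, Theorem 8] and in [13]. The ETH bound groups logarithmically many vertices, as in [6, 10], and guesses how often each coloring of a group occurs, as Cygan et al. [6] do for Subgraph Isomorphism. One layer can check many constraints at once, so few layers are needed, and this merges the two bounds of part 2. Theorem 1 and the reduction for $m+\alpha$ were already simple. They are the arguments of [12], included for completeness.

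**NP-Hardness.** One layer checks that each clause has a selected literal, by a cycle through the clause as in [12]. A second layer checks that no two selected literals are complementary.

**Non-Existence of Polynomial Kernels.** We use three known devices: the binary tags of [12], folklore selector variables, and the colors and IDs of Dom, Lokshtanov and Saurabh [8]. The last two are applied to formulas and set systems, before any preferences are introduced.

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$, and $O^*$ hides factors polynomial in the input size. As in [12], kernel size counts list entries.

**The problem.** An instance has a set $A$ of $n$ agents, a set $I$ of $m$ items, $\ell$ layers, and a number $\alpha\in[\ell]$. In every layer, every agent strictly ranks a subset of $I$, its *acceptable* items. The symbol $b_\emptyset$ means receiving nothing and implicitly ends every list.

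An *assignment* is a map $p:A\to I\cup\{b_\emptyset\}$ that uses each item of $I$ at most once. Agent $a$ is *served*, and *holds* $p(a)$, if $p(a)\in I$. An item without a holder is *free*. In a given layer, $p$ is *legal* if every served agent accepts its item. It is *Pareto optimal*, or just *optimal*, if it is legal and no other legal assignment is at least as good for every agent. α-Globally Optimal Assignment asks whether some assignment is optimal in at least $\alpha$ layers.

**Pareto optimality.** Fix a layer and a legal assignment $p$. A *self loop* is an agent $a$ together with a free item that $a$ prefers to $p(a)$. The *envy digraph* has the held items as vertices, with an arc $b\to b'$ if the holder of $b$ prefers $b'$ to $b$. Its cycles are the *trading cycles*. In *serial dictatorship*, the agents take turns in some order, and each picks its best remaining option.

**Proposition 1** (see [1, 2])**.** *For a legal assignment $p$, the following are equivalent: (a) $p$ is optimal; (b) $p$ has no self loop and no trading cycle; (c) $p$ is an outcome of serial dictatorship.*

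*Proof.* A self loop or trading cycle yields an improvement, so (a) implies (b). Given (b), order the served agents so that each follows the holders of all items it prefers to its own, and put the unserved agents last. By induction each agent $a$ picks $p(a)$, which gives (c). Given (c) and a legal $q\ne p$, the first agent $a$ with $q(a)\ne p(a)$ could have picked $q(a)$. It is therefore worse off under $q$, which gives (a). ∎

**Parameterized complexity.** We use the terminology of [7] and the following standard facts.

- **(F1)** Unless ETH fails, 3-Coloring on $N$-vertex graphs has no $2^{o(N)}$-time algorithm ([9]; see [6, Proposition 1]).
- **(F2)** Set Cover is W[2]-hard when parameterized by solution size. Deciding whether a properly $k$-colored graph has a $k$-clique (Multicolored Clique) is W[1]-hard for $k$ [7].
- **(F3)** Call a nonempty CNF formula *sparse* if each clause has two or three literals and each variable occurs at most three times. Satisfiability of sparse formulas is NP-hard [14].
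- **(F4)** Let $L$ be NP-hard. Fix a polynomial-time decidable equivalence relation on strings, with polynomially many classes among the strings of length at most $s$. Suppose a polynomial-time algorithm maps any $t$ equivalent strings of length at most $s$ to one instance of $\Pi$, with parameter $(s+\log t)^{O(1)}$, that is a Yes-instance exactly when some input is in $L$. Then $\Pi$ has no polynomial kernel unless NP ⊆ coNP/poly [4]. Such an algorithm is a *cross-composition*.

## 3 Fixed-Parameter Tractability and ETH Based Lower Bounds

We begin with the upper bounds.

**Theorem 1.** *α-Globally Optimal Assignment is solvable in time $O^*(n!)$ and in time $O^*((n+1)^m)$. It has a kernel of size $O(\ell n^2)$.*

*Proof.* By Proposition 1, a candidate assignment can be checked in polynomial time. Try either the at most $\ell\cdot n!$ outcomes of serial dictatorship, or all of the at most $(n+1)^m$ assignments. In serial dictatorship nobody looks beyond the $n$-th entry of a list. So we may cut every list after $n$ entries and discard the items that are no longer listed. ∎

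**Theorem 2.** *α-Globally Optimal Assignment has a kernel with $m$ items, $\ell$ layers and at most $(m+1)^2\,2^{m\ell}$ agents.*

*Proof.* For $b\in I\cup\{b_\emptyset\}$, the *$b$-type* of an agent records, for each layer, the set of items it ranks at least as high as $b$. This set is empty if $b$ is an unacceptable item. There are at most $2^{m\ell}$ types for each $b$. Repeatedly delete an agent $a$ that, for every $b$, shares its $b$-type with at least $m+1$ other agents. In the end every agent lies in one of at most $(m+1)2^{m\ell}$ classes of size at most $m+1$, which gives the bound.

A deletion preserves the answer, because any $m+1$ agents include an unserved one. If $a$ holds $b$ in a solution, pass $b$ to an unserved agent of the same $b$-type before deleting $a$. If $a$ is unserved, just delete it. Legality and condition (b) of Proposition 1 persist in every layer where they held. Conversely, extend a solution without $a$ by leaving $a$ unserved. Another unserved agent has the same $b_\emptyset$-type, so $a$ has a self loop only in layers where that agent has one. ∎

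This proves part 1. Indeed, for $m\le4$ the problem is solvable in polynomial time by Theorem 1. For $m\ge5$ we have $\ell\,2^{m\ell}\le(m!)^\ell$ and $(m+1)^2\le m!$, so the kernel has at most $(m!)^{\ell+1}$ agents and size $O(m^3(m!)^\ell)=O((m!)^{\ell+1})$. Applying Theorem 1 to it gives the time $O^*(((m!)^{\ell+1})!)$ stated in [12], and also $O^*(2^{O(m^2\ell)})$.

**Layers as tests.** Suppose that the agents and items are partitioned into *blocks* $(A_i,I_i)$ with $|A_i|\ge|I_i|\ge1$. An assignment is *proper* if every item is held by an agent of its own block.

**Definition 1.** A *test* consists of one *pivot* $b_i\in I_i$ for each block, a loopless digraph $D$ on the pivots, and a set of *active* agents. A proper assignment *fails* the test if $D$ has a directed cycle whose vertices are all held by active agents. Otherwise it *passes*.

The *layer of a test* gives the agents of $A_i$ the following lists. Each set is written in one fixed order of $I$, and $N_D^+(b_i)$ is the set of out-neighbors of $b_i$.

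$$
\begin{array}{ll}
\text{inactive agents:} & I_i\setminus\{b_i\}\;>\;b_i\\[2pt]
\text{active agents:} & I_i\setminus\{b_i\}\;>\;N_D^+(b_i)\;>\;b_i
\end{array}
$$

**Lemma 1.** *Consider a collection of tests on the same blocks, such that every agent is inactive in at least one test. An assignment is optimal in all their layers if and only if it is proper and passes all the tests.*

*Proof.* Let $p$ be optimal in all the layers. Each agent is inactive in some layer, so it holds no item of another block. If an item of $I_i$ were free, some agent of $A_i$ would be unserved and would have a self loop with it. Hence $p$ is proper.

Now fix any proper assignment and one test. The assignment is legal in the test's layer, and it has no self loop because no item is free. The holder of a non-pivot item prefers to it only earlier non-pivot items, so trading cycles consist of pivots. The envy arcs from a pivot to other pivots are its out-arcs in $D$ if its holder is active, and there are none otherwise. So a trading cycle exists exactly when the assignment fails the test. Proposition 1 completes the proof. ∎

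Since $\alpha$ and $\ell-\alpha$ are at most $\ell$, the next theorem contains both bounds of part 2.

**Theorem 3.** *Unless ETH fails, α-Globally Optimal Assignment has no $O^*(2^{o(k\log k)})$-time algorithm for $k=n+m+\ell$, even when $\alpha=\ell$.*

*Proof.* Let $G$ be a graph on $N\ge27$ vertices. Put $g=\lfloor\frac13\log_3N\rfloor$ and $s=3^g\le N^{1/3}$. After adding fewer than $sg$ isolated vertices, arrange the vertices in tables with $s$ rows and $g$ columns. Make a *left* and a *right* copy of each table. The total number of rows is $n=\Theta(N/\log N)$.

We color the cells with colors from $[3]$. A left cell with vertex $u$ and color $i$ *conflicts* with a right cell with vertex $v$ and color $j$ if

$$u=v \text{ and } i\ne j,\qquad\text{or}\qquad uv\in E(G)\text{ and } i=j.$$

Thus $G$ is 3-colorable exactly when the cells have a coloring without conflicts.

*Blocks.* A colored row is one of the $s$ words in $[3]^g$. For each table, guess the multiset of its $s$ colored rows. There are $\binom{2s-1}{s}\le4^s$ choices per table, hence at most $4^n$ guesses in all. Given a guess, make each table a block. Its items are its rows, and its agents are its guessed words, with multiplicity. A proper assignment colors each row with the word that holds it. The colorings obtained in this way are exactly those that agree with the guess.

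*Tests.* Make one test for each choice of positions $x,y\in[s]\times[g]$ and colors $i,j\in[3]$. In each left table, the pivot is the row of $x$, and the active words are those with letter $i$ in the column of $x$. So the pivot has an active holder exactly when cell $x$ gets color $i$. Do the same in each right table with $y$ and $j$. In $D$, join the pivots of a left table $T$ and a right table $T'$ in both directions if cell $x$ of $T$ with color $i$ conflicts with cell $y$ of $T'$ with color $j$.

As $D$ is symmetric, an assignment fails this test exactly when both ends of some arc have active holders. This means that its coloring has a conflict at positions $x,y$ with colors $i,j$. Every agent is inactive for some choice of $i$ and $j$. Set $\alpha=\ell$. By Lemma 1, $G$ is 3-colorable if and only if some guess gives a Yes-instance.

Each instance is built in polynomial time and has $m=n$ and $\ell=9(sg)^2=O(N^{2/3}\log^2N)$. Hence $k=\Theta(N/\log N)$. An algorithm as in the statement would decide 3-Coloring in time $4^n\cdot2^{o(k\log k)}\cdot N^{O(1)}=2^{o(N)}$, contrary to (F1). ∎

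From now on every block has a single item, which is its pivot. A proper assignment then simply chooses one agent from each block.

In Colorful Set Cover we are given $r\ge2$ nonempty families $\mathcal F_1,\dots,\mathcal F_r$ of subsets of a set $U$. The question is whether $U$ can be covered by choosing one set from each family.

**Lemma 2.** *Colorful Set Cover reduces in polynomial time to α-Globally Optimal Assignment with $n=\sum_i|\mathcal F_i|$, $m=r$ and $\alpha=\ell=|U|+1$.*

*Proof.* Block $i$ has one item and an agent $(i,S)$ for each $S\in\mathcal F_i$. Let $D$ be a directed cycle through all $r$ items. For each $u\in U$, make a test on $D$ in which $(i,S)$ is active if $u\notin S$. A choice of sets fails this test exactly when every chosen set misses $u$. Add one test with no active agents, and apply Lemma 1. ∎

**Theorem 4.** *α-Globally Optimal Assignment is W[2]-hard, and hence W[1]-hard, for $m+(\ell-\alpha)$. It is W[1]-hard for $m+\alpha$.*

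*Proof.* To decide whether at most $r$ sets of a family $\mathcal F$ cover $U$, apply Lemma 2 with $\mathcal F_1=\dots=\mathcal F_r=\mathcal F$. Then $m+(\ell-\alpha)=r$, and (F2) gives the first claim.

For the second, take a properly $k$-colored graph with at least $k$ vertices. The agents are the vertices, the items are the colors, and $\alpha=k$. There is one layer per vertex $v$. In it, $v$ and its neighbors each list only their own color, and all other lists are empty.

Giving the vertices of a $k$-clique their colors leaves no item free. This assignment is legal in the $k$ layers of those vertices and has no envy arcs there, so it is optimal in them. Conversely, let $p$ be optimal in the layer of $v$. Then $v$ is served, since nobody else accepts its color, and by legality every other served agent is adjacent to $v$. So $k$ such layers form a clique. ∎

## 4 NP-Hardness

We first treat two layers, and then show how to put groups of layers together.

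**Lemma 3.** *Satisfiability of a sparse formula with $q$ literal occurrences reduces in polynomial time to α-Globally Optimal Assignment with $n=2q$, $m=q$, $\alpha=\ell=2$ and $d\le3$.*

*Proof.* Each occurrence $o$ is the item of a block with two agents $o^+$ and $o^-$. Call $o$ *selected* if $o^+$ holds it. There are two tests.

- In the first, the agents $o^-$ are active, and $D$ consists of one directed cycle through the occurrences of each clause. Passing means that every clause has a selected occurrence.
- In the second, the agents $o^+$ are active, and $D$ joins complementary occurrences in both directions. Passing means that no two selected occurrences are complementary.

Some selection passes both tests exactly when the formula is satisfiable, so Lemma 1 gives the reduction. All out-degrees are at most two, so $d\le3$. ∎

**Lemma 4.** *Given $t$ groups of layers over the same agents and items, let $h=\lceil\log_2t\rceil$. In polynomial time one can add $2h$ items and $h$ agents with lists of length one, so that the following holds for all $\alpha\ge1$. Some assignment is optimal in $\alpha$ of the extended layers if and only if some assignment is optimal in $\alpha$ original layers of a single group.*

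*Proof.* Name the groups by distinct strings $z\in\{0,1\}^h$. For $j\in[h]$, add an agent $c_j$ and items $(j,0),(j,1)$. In the layers of group $z$, agent $c_j$ lists only $(j,z_j)$, which nobody else accepts. An assignment is optimal in such a layer exactly when each $c_j$ holds $(j,z_j)$ and the rest is optimal in the original layer. The first condition determines $z$. ∎

**Theorem 5.** *For all fixed $2\le\alpha\le\ell$, α-Globally Optimal Assignment is NP-hard on instances with $d\le3$, and also on instances with $d=m$.*

*Proof.* Form one group from the two layers of Lemma 3 and $\alpha-2$ further copies of the first. Add $\ell-\alpha$ groups that each consist of one layer of empty lists. Only the first group has $\alpha$ layers, so Lemma 4 and (F3) give hardness with $d\le3$.

To obtain $d=m$, add one more agent and one more item. In every layer the new agent lists all items, with the new one first. Nobody else accepts the new item, so the new agent holds it in every optimal assignment, and the answer is unchanged. ∎

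## 5 Non-Existence of Polynomial Kernels

A CNF formula on $r\ge2$ variables can be read as an instance of Colorful Set Cover. The universe is the set of clause indices. The family $\mathcal F_i$ consists of the set of clauses containing $x_i$ and the set of clauses containing $\neg x_i$. A cover exists exactly when the formula is satisfiable.

**Theorem 6.** *Unless NP ⊆ coNP/poly, α-Globally Optimal Assignment has no polynomial kernel for $n+m+\alpha$, for $n+m+(\ell-\alpha)$, or for $m+\ell$.*

*Proof.* We give three cross-compositions from satisfiability of sparse formulas. In (F4), call two formulas equivalent if they have the same numbers $r$ of variables, $M$ of clauses and $q$ of literal occurrences. Malformed inputs form one further class and are mapped to a fixed No-instance. By repeating inputs and renaming variables, we may assume that the inputs are formulas $\varphi_z$ on $x_1,\dots,x_r$, indexed by all $z\in\{0,1\}^h$, where $h=\lceil\log_2t\rceil$.

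**The parameter $n+m+\alpha$.** Lemma 3 turns each $\varphi_z$ into a group of two layers. After renaming, all groups use the same $2q$ agents and $q$ items. Apply Lemma 4 with $\alpha=2$. The parameter is $3q+3h+2$.

**The parameter $n+m+(\ell-\alpha)$.** Take new variables $y=(y_1,\dots,y_h)$. To each clause of $\varphi_z$, add the $h$ literals on $y$ that are false when $y=z$. For a fixed value $z$ of $y$, the conjunction of all the extended clauses simplifies to $\varphi_z$. So it is satisfiable exactly when some input is. Read it as Colorful Set Cover and apply Lemma 2. The parameter is at most $3(r+h)$.

**The parameter $m+\ell$.** Read each $\varphi_z$ as families $\mathcal F_i^z$ over the universe $[M]$, with $i\in\mathbb Z_r$. Add the elements of $\mathbb Z_r\times[h]\times\{0,1\}$ to the universe. Let $\mathcal F_i$ consist of the sets

$$S\;\cup\;\{(i,j,z_j),\ (i+1,j,1-z_j): j\in[h]\},\qquad z\in\{0,1\}^h,\quad S\in\mathcal F_i^z.$$

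Suppose the set chosen from $\mathcal F_i$ comes from the index $z^i$. Among $(i,j,0)$ and $(i,j,1)$, the covered elements are precisely $(i,j,z^i_j)$ and $(i,j,1-z^{i-1}_j)$. Both are covered exactly when $z^i_j=z^{i-1}_j$. So the new elements are all covered exactly when all choices come from the same formula. Hence a cover exists exactly when some $\varphi_z$ is satisfiable. Apply Lemma 2. The parameter is $r+M+2rh+1$.

All three constructions take time polynomial in the total input size, so (F3) and (F4) complete the proof. ∎

## 6 Conclusion and Future Research

Theorems 1–6 prove all five parts of the Main Theorem. They also bear on the two open questions of [12]. The first asks for a smaller kernel for $m+\ell$, and Theorem 2 lowers the size from $2^{O(\ell m\log m)}$ to $2^{O(\ell m)}$. The second asks for a $2^{O(k)}$-time algorithm for $k=n+m+\ell$, and Theorem 3 excludes one under ETH.

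The instances in Theorem 3 have $o(n)$ layers, but their number still grows with $n$. We do not know whether the problem can be solved in time $O^*(2^{O(n)})$ when the number of layers is fixed.

## References

1. Abdulkadiroğlu, A., Sönmez, T.: Random serial dictatorship and the core from random endowments in house allocation problems. Econometrica 66(3), 689–701 (1998)
2. Abraham, D.J., Cechlárová, K., Manlove, D.F., Mehlhorn, K.: Pareto optimality in house allocation problems. In: ISAAC (2004)
3. Aziz, H., de Haan, R., Rastegari, B.: Pareto optimal allocation under uncertain preferences. In: IJCAI (2017). Numbering as in arXiv:1609.02795
4. Bodlaender, H.L., Jansen, B.M.P., Kratsch, S.: Kernelization lower bounds by cross-composition. SIAM J. Discrete Math. 28(1), 277–305 (2014)
5. Chen, J., Niedermeier, R., Skowron, P.: Stable marriage with multi-modal preferences. In: EC (2018)
6. Cygan, M., Fomin, F.V., Golovnev, A., Kulikov, A.S., Mihajlin, I., Pachocki, J., Socała, A.: Tight lower bounds on graph embedding problems. J. ACM 64(3) (2017). Numbering as in arXiv:1602.05016
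7. Cygan, M., Fomin, F.V., Kowalik, Ł., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., Saurabh, S.: Parameterized Algorithms. Springer (2015)
8. Dom, M., Lokshtanov, D., Saurabh, S.: Kernelization lower bounds through colors and IDs. ACM Trans. Algorithms 11(2) (2014)
9. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. 63(4), 512–530 (2001)
10. Lokshtanov, D., Marx, D., Saurabh, S.: Slightly superexponential parameterized problems. SIAM J. Comput. 47(3), 675–702 (2018)
11. Saban, D., Sethuraman, J.: The complexity of computing the random priority allocation matrix. Math. Oper. Res. 40(4), 1005–1014 (2015)
12. Steindl, B., Zehavi, M.: Parameterized analysis of assignment under multiple preferences. arXiv:2004.00655 (2020)
13. Steindl, B., Zehavi, M.: Verification of multi-layered assignment problems. arXiv:2105.10434 (2021)
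14. Tovey, C.A.: A simplified NP-complete satisfiability problem. Discrete Appl. Math. 8, 85–89 (1984)
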